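# Fully Dynamic Minimax Learning with Polylogarithmic Update Time and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how cheaply a saddle point of an empirical convex-concave loss can be kept up to date while training samples are inserted and deleted. With $n$ samples and a primal-dual gap of $n^{-1/2}$, the order of the statistical error, periodic re-solving costs about $\sqrt n$ per update. We give an algorithm that maintains gap $\alpha$ in dimension $d$ with amortized update time $\mathrm{poly}(d)\cdot\widetilde O(1+1/(n\alpha^2))$. At statistical accuracy this is $\mathrm{poly}(d,\log n)$. The algorithm uses only function values, requires neither smoothness nor strong convexity, and tolerates an adversary who sees its internal state. It rests on the fact that, where an average of convex-concave functions is nearly constant, its components are nearly bilinear on average. We also prove three lower bounds. The dependence on $n$ and $\alpha$ is optimal up to logarithmic factors. A factor $\min\{d,1/\alpha\}$ is unavoidable even for bilinear games. Without concavity in the dual variable, the cost returns to $\widetilde\Omega(\sqrt n)$ already in logarithmic dimension.

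## 1 Introduction

Many learning tasks are games whose payoff is an average over training samples. Examples include learning under fairness or error constraints, worst-group risk minimization, AUC maximization, and policy evaluation. The samples rarely stay fixed: new records arrive, old ones expire, and users withdraw their data. The trained model should remain an approximate saddle point throughout.

**Table 1:** *Summary of results. Entries are amortized costs per update, up to logarithmic factors. C-C means convex-concave, $n$ bounds the number of samples, $d$ is the dimension, and $\alpha$ is the accuracy. Theorem 3 gives the parameter ranges of the lower bounds.*

| Result | Setting | Cost | At $\alpha\approx n^{-1/2}$ |
|---|---|---|---|
| Re-solving (Nemirovski et al., 2009) | Lipschitz C-C | $1/(n\alpha^3)$ | $\sqrt n$ |
| Re-solving (Jiang et al., 2020) | Lipschitz C-C | $d/\alpha$ | $d\sqrt n$ |
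| **Our algorithm** | bounded C-C | $\mathrm{poly}(d)(1+1/(n\alpha^2))$ | $\mathrm{poly}(d)$ |
| **Our lower bound** | C-C, $d\approx\log n$ | $1/(n\alpha^2)$ | $1$ |
| **Our lower bound** | bilinear | $\min\{d,1/\alpha\}/(n\alpha^2)$ | $\min\{d,\sqrt n\}$ |
| **Our lower bound** | convex-nonconcave, $d\approx\log n$ | $1/(n\alpha^3)$ | $\sqrt n$ |

The cost of maintaining a trained model has mostly been studied for minimization, including least squares (Jiang et al., 2023) and smooth convex losses (Neel et al., 2021; Ullah et al., 2021). Mavrothalassitis et al. (2024) single out statistical accuracy as the regime of interest. They treat insertions of smooth strongly convex losses and leave weaker assumptions as a research direction. For general convex-concave losses we know of nothing better than solving the problem again whenever the old solution expires.

Games pose two difficulties that minimization does not. Individual samples can couple the two players strongly even where the average loss is flat, so subtracting tangent planes does not reduce the variance. In addition, the quality of a solution is measured against all opposing strategies, including those far from equilibrium.

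This paper determines the update cost of convex-concave learning up to factors polynomial in the dimension and in logarithms. The contributions are the following.

- *Dynamic minimax algorithm:* We combine bilinear control variates, kept at all time scales, with an iterate that stays deep inside the set of approximate saddle points.
- *Update time:* We prove the amortized bound $\mathrm{poly}(d)\cdot\widetilde O(1+1/(n\alpha^2))$ against adaptive updates. It counts arithmetic operations as well as loss evaluations.
- *Extension to many players:* The same bound holds for Nash equilibria of socially concave games.
- *Lower bounds:* We show that the rate in $n$ and $\alpha$ is tight, that smoothness cannot remove the dependence on $d$, and that concavity cannot be dropped.

## 2 Related work

**Maintaining empirical minimizers.** Jiang et al. (2023) study dynamic least-squares regression under adaptive row updates. For smooth strongly convex losses, Mavrothalassitis et al. (2024) track all $n$ prefix minimizers with $\widetilde O(n/\alpha^{1/3}+1/\sqrt\alpha)$ gradient calls. Neel et al. (2021) and Ullah et al. (2021) process streams of edits under the additional requirement that deleted samples be forgotten, which we do not impose. Newton-type removal steps (Guo et al., 2020; Sekhari et al., 2021) and their variants are cheap, but they rely on smoothness and lose accuracy as changes accumulate.

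**Variance reduction.** Control variates anchored at an earlier point are standard for finite sums (Johnson and Zhang, 2013), including smooth and bilinear games (Balamurugan and Bach, 2016; Carmon et al., 2019). Telescoping over several scales comes from multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2018). Carmon et al. (2023) exploit the nonnegativity of Bregman divergences to get fast concentration in nonsmooth convex minimization. Our Lemma 1 is a counterpart for games, where the remainder has no sign.

**Saddle-point algorithms.** A single convex-concave problem can be solved by stochastic mirror descent (Nemirovski et al., 2009) or by cutting planes (Jiang et al., 2020). Online saddle-point learning (Rivera Cardoso et al., 2018) concerns cumulative payoff, which is a different objective from ours.

None of these works gives an update time subpolynomial in $n$ for general convex-concave losses at statistical accuracy.

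## 3 Preliminaries and Baseline Solution

### 3.1 Minimax Learning

Let $\mathcal W$ and $\mathcal V$ be convex bodies and let $X=\mathcal W\times\mathcal V\subset\mathbb R^d$.

**Definition 1 (Rounding).** A pair $(c,E)$, where $E$ is an ellipsoid centered at the origin, is a *$\rho$-rounding* of a convex body $K$ if $c+E\subseteq K\subseteq c+\rho E$.

We use the constants
$$D=d+1,\qquad R=3D^{3/2},\qquad \gamma=\frac1{24R+1},\qquad P=\frac{10}{\gamma^3}.$$

**Assumption 1.** For every sample $z$, the loss $f(w,v;z)$ is continuous, convex in $w$, concave in $v$, and at most $1/2$ in absolute value. The domain $X$ is given by a membership oracle and an $R$-rounding.

Such a rounding always exists by John's theorem. It is explicit for products of balls, boxes and simplices.

### 3.2 Learning under Insertions and Deletions

The dataset starts as $S_0=\emptyset$. Update $t$ inserts or deletes one sample and produces a multiset $S_t$ with $|S_t|\le n$. Put $F_t=\frac1n\sum_{z\in S_t}f(\cdot,\cdot;z)$. Corollary 1 below covers normalization by $|S_t|$.

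**Definition 2 (Dynamic Minimax Learning).** An algorithm *maintains gap $\alpha$* if after each update $t$ it outputs $x=(w,v)\in X$ with
$$\mathrm{gap}_t(x):=\max_{v'\in\mathcal V}F_t(w,v')-\min_{w'\in\mathcal W}F_t(w',v)\le\alpha .$$

An *adaptive adversary* chooses each update knowing the whole past, including the algorithm's past random choices. We work in the real-number model. An arithmetic operation, a random draw, a membership query and an evaluation of $f$ each cost one operation.

**Notations.** For $x=(w,v)$ and $y=(w',v')$ we use the function of Nikaidô and Isoda (1955),
$$\phi_z(x,y)=f(w,v';z)-f(w',v;z),\qquad \Phi_t=\frac1n\sum_{z\in S_t}\phi_z,$$
so that $\mathrm{gap}_t(x)=\max_{y\in X}\Phi_t(x,y)$. The upper bound uses only the following properties:
$$\phi_z\text{ is continuous, convex in }x\text{ and concave in }y,\qquad |\phi_z|\le1,\qquad \phi_z(x,x)=0. \tag{1}$$
One update changes $\Phi_t$ and $\mathrm{gap}_t$ by at most $1/n$ at every point. Since $\Phi_t$ vanishes on the diagonal, $\min_x\max_y\Phi_t\ge0\ge\max_y\min_x\Phi_t$. By the minimax theorem both sides are zero, so there are $x_t^*,y_t^*\in X$ with
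$$\Phi_t(x_t^*,y)\le0\le\Phi_t(x,y_t^*)\qquad\text{for all }x,y\in X. \tag{2}$$

Write $\bar x=(1,x)\in\mathbb R^D$ and extend $\phi_z$ by $\phi_z(s\bar x,s'\bar y)=ss'\phi_z(x,y)$ for $s,s'\ge0$. The extension is positively homogeneous in each argument, subadditive in the first and superadditive in the second. As an argument of $\phi_z$ or $\Phi_t$, a point $x\in X$ stands for $\bar x$. Let $\mathcal C=\{s\bar x: x\in X,\ 0\le s\le1\}$.

A basis of $\mathbb R^D$ *covers* a vector if all coordinates of the vector in that basis lie in $[-2,2]$. A *draw* is a uniform sample from $S_t$ padded to size $n$ with zero losses.

### 3.3 Baseline Solution: Periodic Re-solving

A point with gap $\alpha/2$ remains valid for $\alpha n/2$ updates. For $1$-Lipschitz losses on Euclidean unit balls, such a point can be found with high probability using $\widetilde O(1/\alpha^2)$ stochastic subgradients (Nemirovski et al., 2009), or using $\widetilde O(d)$ subgradients of the full sum (Jiang et al., 2020).

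**Theorem 1 (Update Cost of Re-solving).** *For such losses, gap $\alpha$ can be maintained with $\widetilde O(\min\{1/(n\alpha^3),\,d/\alpha\})$ amortized subgradient calls per update.*

At $\alpha=n^{-1/2}$ both terms are at least $\sqrt n$. The next section removes this polynomial dependence on $n$.

## 4 Fully Dynamic Minimax Learning

Sec. 4.1 explains the design, Sec. 4.2 states the algorithms, Sec. 4.3 gives their guarantees, and Sec. 4.4 extends them to many players. Proofs are in Appendix B, with supporting lemmas in Appendix A.

### 4.1 Intuition for the Dynamic Update

During $\tau n$ updates, $\Phi_t$ moves by at most $\tau$, so the solution stays among points whose gap is $O(\tau)$. Suppose that on this region each $\phi_z$ equals a function from a low-dimensional linear space plus a remainder of variance about $\tau$. The average of the low-dimensional parts can be updated exactly. The average remainder can be estimated to accuracy $\alpha$ from $\tau/\alpha^2$ draws. Paying this once every $\tau n$ updates costs $1/(n\alpha^2)$ per update, whatever the scale $\tau$.

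Affine functions do not suffice as the linear space. If $f(w,v;z)=zwv$ with balanced signs $z$, the average game is zero and every point is optimal, yet no component is close to affine. Adding the bilinear coupling turns out to be enough. All components bend in the same direction in each variable, so their departures from bilinearity cannot cancel in the average.

This requires $\Phi_t$ to be small on all pairs that we evaluate. We therefore keep the output $c$ at the center of the set of approximate saddle points. An opponent $y$ with $\Phi_t(c,y)\ge-\alpha$ then has small payoff against that whole set. We optimize against these opponents only, and defeat the others by moving halfway back to $c$. A point that may lie far outside the region is first probed with a small weight, which is why we work in $\mathcal C$.

### 4.2 Proposed Algorithms

**Estimator.** Algorithm 1 answers queries $(p,q)\in\mathcal C^2$ with estimates of $\Phi_t(p,q)$. It has levels $j=0,\dots,J$, where $J=\lceil\log_2(1/\alpha)\rceil$. Level $j$ divides time, starting from $t=0$, into *windows* of length $2^j\lceil\alpha n\rceil$.

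Level $j$ holds two bases $(a^j_k)_{k\le D}$ and $(b^j_l)_{l\le D}$ of $\mathbb R^D$, made of vectors in $\mathcal C$. The *default basis* is $\alpha\bar x_0,\dots,\alpha\bar x_d$, where $x_0$ is the center of the given rounding of $X$ and $x_i-x_0$ are its semi-axes. Let $\Pi^j\phi_z$ be the bilinear form that agrees with $\phi_z$ on all pairs $(a^j_k,b^j_l)$, and set $\Pi^{J+1}\phi_z=0$. Level $j$ also holds a $D\times D$ table $H^j$ that estimates $\frac1n\sum_{z\in S_t}r^j_z$, where
$$r^j_z[k,l]=\phi_z(a_k^j,b_l^j)-\Pi^{j+1}\phi_z(a_k^j,b_l^j).$$
The table is *stale* if it has never been computed, or if a basis of level $j$ or $j+1$ has changed since it was.

> **Algorithm 1: Multilevel Bilinear Estimator**
>
> **On an update** that inserts or deletes $z$:
> 1. At every level where a new window begins, reset both bases to the default basis.
> 2. Add $r^j_z/n$ to every table $H^j$ that is not stale, or subtract it for a deletion.
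>
> **On a query** $(p,q)$:
> 1. For $j=0,\dots,J$ in order: while $p$ or some vector $a^{j-1}_i$ (if $j\ge1$) has a coordinate $k$ of absolute value above $2$ in the basis $a^j$, replace $a^j_k$ by that vector. Treat $q$ and the bases $b^j$ in the same way.
> 2. Set each stale table $H^j$ to the mean of $r^j_z$ over $N_j$ fresh draws.
> 3. Let $\hat r$ be the mean of $\phi_z(p,q)-\Pi^0\phi_z(p,q)$ over $N_0$ fresh draws.
> 4. Return $\hat r+\sum_{j=0}^J(\lambda^j)^\top H^j\mu^j$, where $\lambda^j$ and $\mu^j$ are the coordinates of $p$ and $q$ in the bases $a^j$ and $b^j$.

All bases start as the default basis. The sample sizes $N_j$ are proportional to $2^j/\alpha$ and are specified in Appendix B.3.

**Tracker.** Define the approximate saddle points, the relevant opponents of $c$, and the points that do well against those opponents:
$$K_t=\{x\in X:\mathrm{gap}_t(x)\le\alpha\},\qquad Y_t(c)=\{y\in X:\Phi_t(c,y)\ge-\alpha\},$$
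$$\widetilde K_t(c)=\{x\in X:\Phi_t(x,y)\le\alpha\ \text{ for all }y\in Y_t(c)\}.$$
We state Algorithm 2 for $\gamma\alpha n\ge2$. The proof of Theorem 2 reduces the general case to this one.

> **Algorithm 2: Dynamic Saddle-Point Tracker**
>
> Initialize both $(c,E)$ and $(u,G)$ to the given rounding of $X$.
>
> **After update $t$**, pass the update to Algorithm 1. If $t$ is a multiple of $\lfloor\gamma\alpha n/2\rfloor$, perform a *refresh*:
> 1. Compute an $R$-rounding $(\tilde c,\widetilde E)$ of $\widetilde K_t(c)$.
> 2. Replace $(c,E)$ by $\big((c+\tilde c)/2,\ \widetilde E/2\big)$.
> 3. Replace $(u,G)$ by an $R$-rounding of $Y_t(c)$ for the new $c$.
>
> **Output** $c$.

Steps 1 and 3 start from the stored roundings and access the data only through Algorithm 1. Appendix B.4 gives their implementation.

### 4.3 Analysis for Algorithms 1 and 2

**Variance Guarantee.** The first lemma bounds the error of bilinear interpolation without any differentiability.

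**Lemma 1 (Bilinear Approximation).** *Let $\mathcal A,\mathcal B\subseteq\mathcal C$ be convex, with $|\Phi_t|\le U$ on $\mathcal A\times\mathcal B$. Let $(a_k)\subset\mathcal A$ and $(b_l)\subset\mathcal B$ be bases that cover $p\in\mathcal A$ and $q\in\mathcal B$, respectively. Let $\Pi\phi_z$ be the bilinear form that agrees with $\phi_z$ on the pairs $(a_k,b_l)$. Then $r_z=\phi_z(p,q)-\Pi\phi_z(p,q)$ satisfies*
$$|r_z|\le5D^2,\qquad \frac1n\sum_{z\in S_t}|r_z|\le21D^2U .$$

We apply it to the following sets.

**Definition 3 (Admissible Queries).** For $\tau>0$, let $\mathcal A_t(\tau)$ be the set of $p\in\mathcal C$ for which some $c\in X$ satisfies
$$\mathrm{gap}_t(c)\le\tau\quad\text{and}\quad\Phi_t(p,y)+P\,\Phi_t(c,y)\le2P\tau\ \text{ for all }y\in X.$$
Let $\mathcal B_t(\tau)$ be the set of $q\in\mathcal C$ with
$$\Phi_t(x,q)\ge-P(\tau+\mathrm{gap}_t(x))\ \text{ for all }x\in X.$$
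A query at time $t$ is *admissible* if it lies in $\mathcal A_t(\alpha)\times\mathcal B_t(\alpha)$.

**Lemma 2 (Properties of the Admissible Sets).**

*(a) Both sets are convex, grow with $\tau$, and contain every $s\bar x\in\mathcal C$ with $s\le\tau$.*

*(b) $\mathcal A_t(\tau)\subseteq\mathcal A_{t'}(\tau+2|t-t'|/n)$, and likewise for $\mathcal B$.*

*(c) $|\Phi_t|\le5P^2\tau$ on $\mathcal A_t(\tau)\times\mathcal B_t(\tau)$.*

**Accuracy Guarantee.** Admissible queries receive accurate answers, and accurate answers lead the tracker to ask only admissible queries.

**Lemma 3 (Estimator).** *Let $\eta\in(0,\alpha]$. Suppose Algorithm 1 receives $T$ updates and at most $Q$ queries, all chosen adaptively. With probability at least $1-\beta$, every answer given before the first inadmissible query has error at most $\eta$. The number of operations is at most*
$$\mathrm{poly}\Big(d,\frac\alpha\eta,\log\frac Q{\alpha\beta}\Big)\cdot\Big(T+\frac{T+n}{n\alpha^2}+\frac Q\alpha\Big).$$

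We say that the *invariant* holds at time $t$ if $(c,E)$ is a $4R$-rounding of $K_t$ and $(u,G)$ is an $R$-rounding of $Y_t(c)$. It holds at $t=0$, when both sets equal $X$.

**Lemma 4 (Tracker).** *There is $\eta=\alpha/\mathrm{poly}(d)$ with the following property. Suppose the invariant holds after a refresh, or at time $0$. Then $c$ has gap at most $\alpha$ until the next refresh. That refresh can be implemented with $\mathrm{poly}(d,\log\frac1{\alpha\beta})$ operations and queries. Outside an event of probability $\beta$, its queries are admissible as long as the preceding answers have error at most $\eta$, and it restores the invariant if all answers do.*

**Update Time.** These lemmas give our main result.

**Theorem 2 (Amortized Update Time).** *Let Assumption 1 hold, let $\alpha\in(0,1]$ and $\beta\in(0,1/2)$, and let an adaptive adversary make $T$ updates. With probability at least $1-\beta$, Algorithm 2 maintains gap $\alpha$ at all times and uses at most*
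$$\mathrm{poly}\Big(d,\log\frac{T}{\alpha\beta}\Big)\cdot\Big(T+\frac{T+n}{n\alpha^2}\Big)$$
*operations. For $T\ge n$, the amortized update time is $\mathrm{poly}(d,\log\frac T{\alpha\beta})\cdot(1+1/(n\alpha^2))$.*

**Corollary 1 (Statistical Accuracy).** *Without any bound on the dataset size, one can maintain a point whose gap for the mean loss $\frac1{|S_t|}\sum_{z\in S_t}f(\cdot,\cdot;z)$ is at most $|S_t|^{-1/2}$ whenever $S_t\neq\emptyset$. The amortized update time is $\mathrm{poly}(d,\log(T/\beta))$ and the success probability is at least $1-\beta$.*

### 4.4 Extension to Games with Many Players

Let player $i\in\{1,\dots,k\}$ choose $x_i$ from a convex body $X_i$, and let $X=\prod_iX_i\subset\mathbb R^d$ be given as in Assumption 1. Each sample $z$ specifies continuous losses $\ell_i(x;z)\in[0,1]$. Assume that $\ell_i$ is convex in $x_i$ and concave in $x_{-i}$, and that $\sum_i\ell_i$ is convex. These are the socially concave games of Even-Dar et al. (2009), written with losses and equal weights. They include zero-sum polymatrix games.

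**Corollary 2 (Dynamic Nash Equilibria).** *An $\alpha$-Nash equilibrium of the game with losses $\frac1n\sum_{z\in S_t}\ell_i(\cdot;z)$ can be maintained within the bounds of Theorem 2.*

## 5 Lower Bounds for Dynamic Minimax Learning

The lower bounds allow unlimited computation and memory. The algorithm accesses the loss of a sample through an oracle that returns its value and subgradients at a chosen point. The update sequence is fixed in advance. Proofs are in Appendix C.

**Theorem 3 (Oracle Lower Bounds).** *There are absolute constants $C,\alpha_0>0$ such that the following holds for $n\ge C$, $d\ge C\log n$ and $\alpha\le\alpha_0$. Consider $O(1)$-Lipschitz losses, bounded by $1/2$, on products of unit balls of total dimension at most $d$. Suppose that on every sequence of at most $Cn$ updates from one of the classes below, a randomized algorithm succeeds with probability at least $0.9$ using at most $Q$ oracle calls.*

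*(a) **Convex-concave losses.** If $\alpha\ge(\ln n)/n$, maintaining gap $\alpha$ requires*
$$Q/n=\Omega\big(1/(n\alpha^2)\big).$$

*(b) **Bilinear losses** $w^\top Av+\langle b,v\rangle$. If $\alpha\ge n^{-1/2}$, maintaining gap $\alpha$ requires*
$$Q/n=\Omega\big(\min\{d,1/\alpha\}/(n\alpha^2)\big).$$

*(c) **Losses affine in $w$ but not necessarily concave in $v$.** If $\alpha\ge\sqrt{(\ln n)/n}$, maintaining an $\alpha$-minimizer of $\max_vF_t(\cdot,v)$ requires*
$$Q/n=\Omega\big(1/(n\alpha^3)\big).$$

By (a), Theorem 2 is tight up to logarithmic factors when $d=\Theta(\log n)$. In particular, update time $\mathrm{poly}(d,\log n)$ is possible at accuracy $n^{-1/2}$ and impossible at accuracy $n^{-1/2-\varepsilon}$ for any fixed $\varepsilon>0$. By (b), once $d\ge1/\alpha$ and $\alpha\ge n^{-1/2}$, periodic re-solving is optimal up to logarithmic factors even for bilinear games.

## 6 Conclusion

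Convex-concave empirical games can be maintained at statistical accuracy in time $\mathrm{poly}(d,\log n)$ per update, and the cost $1/(n\alpha^2)$ of higher accuracy is unavoidable. We have not determined the exact dependence on $d$. Our polynomial has a large degree that we did not optimize, while the lower bound is linear. It also remains open whether the amortized bound can be made worst-case, and whether it extends to all monotone variational inequalities.

## A Additional Definitions and Supporting Lemmas

### A.1 Additional Definitions

**Definition 4 (Approximate Membership Test).** Let $K$ have a rounding with center $c$. An *$\varepsilon$-test* for $K$ is a procedure that accepts every point of $c+(1-\varepsilon)(K-c)$ and rejects every point outside $K$. Its answers on other points are arbitrary and need not be consistent.

### A.2 Supporting Lemmas

**Lemma 5 (Depth of the Center).** *Let $(c,E)$ be a $\rho$-rounding of $K$, and let $h\le U$ be convex on $K$. Then $U-h(x)\le(\rho+1)(U-h(c))$ for all $x\in K$.*

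*Proof.* The point $x'=c-(x-c)/\rho$ lies in $K$, and $c=(x+\rho x')/(\rho+1)$. Hence $(\rho+1)h(c)\le h(x)+\rho U$. ∎

**Lemma 6 (Level Sets).** *Let $h$ be continuous and convex on $X$ with $\min h\le0$. Let $(c,E)$ be a $\rho$-rounding of $K=\{x\in X:h(x)\le\alpha\}$.*

*(a) Let $\xi\le\varepsilon\alpha/(2\rho+2)$. Suppose that for each input $x$ we either learn that $x\notin K$, or learn that $x\in X$ and obtain $h(x)$ within $\xi$. Accepting exactly when there is an estimate and it is at most $\alpha-\xi$ gives an $\varepsilon$-test for $K$.*

*(b) If $\rho\le4R$ and $h'$ is continuous and convex with $|h'-h|\le\gamma\alpha/2$, then $(c,E/2)$ is a $24R$-rounding of $\{x\in X:h'(x)\le\alpha\}$.*

*Proof.* Let $x^\circ$ minimize $h$. Lemma 5 at $x^\circ$ gives $h(c)\le\alpha-\alpha/(\rho+1)$. By convexity,
$$h\le\alpha-\frac{\varepsilon\alpha}{\rho+1}\quad\text{on }c+(1-\varepsilon)(K-c).$$
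This proves (a).

For (b), take $\varepsilon=1/2$ to get $h\le\alpha-\gamma\alpha/2$, and so $h'\le\alpha$, on $c+E/2$. Conversely, if $h'(x)\le\alpha$, then $h(x)\le2\alpha$, so $x'=(x+x^\circ)/2\in K$. Therefore $x-c=2(x'-c)-(x^\circ-c)\in12RE$. ∎

The next lemma is a form of the known reduction from optimization to membership (Grötschel et al., 1988; Lee et al., 2018). We include a proof because we need inverse-polynomial precision to suffice. It uses the gradient estimator of Flaxman et al. (2005) and the exchange argument of Awerbuch and Kleinberg (2008). That exchange argument also underlies query step 1 of Algorithm 1.

**Lemma 7 (Optimization from Tests).** *Let a $\rho$-rounding $(c,E)$ of $K\subset\mathbb R^k$ be given, and let $\zeta\in(0,1/10]$. There is $\varepsilon=1/\mathrm{poly}(k,\rho,1/\zeta)$ such that each task below can be done with probability $1-\beta$, using $\mathrm{poly}(k,\rho,1/\zeta,\log(1/\beta))$ operations and calls to an $\varepsilon$-test.*

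*(a) Given a vector $a\ne 0$, find $x\in K$ with $\langle a,x-c\rangle\ge(1-\zeta)\max_{x'\in K}\langle a,x'-c\rangle$.*

*(b) Find a $3(k+1)^{3/2}$-rounding of $K$.*

*(c) Estimate $\max_Kh$ within $\zeta$, where $h:K\to[-1,1]$ is continuous and concave and can be evaluated within $\varepsilon$ at points of $K$.*

*Proof.* Change coordinates so that $c=0$ and $E$ is the unit ball. The gauge $g(x)=\inf\{s>0:x\in sK\}$ is convex and $1$-Lipschitz, with $\|x\|/\rho\le g(x)\le\|x\|$. For $x\neq0$, test the points at distances $\rho,(1-\varepsilon)\rho,(1-\varepsilon)^2\rho,\dots$ along the ray through $x$. Dividing $\|x\|$ by the first accepted distance gives a number $\tilde g(x)$ with
$$g(x)\le\tilde g(x)\le(1-\varepsilon)^{-2}g(x).$$

(a) Let $\|a\|=1$. Then $\max_K\langle a,\cdot\rangle=1/m$, where $m=\min\{g(x):\langle a,x\rangle=1\}\in[1/\rho,1]$. This minimum is attained in $B=\{x:\langle a,x\rangle=1,\ \|x\|\le\rho\}$, onto which projection is explicit.

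Let $g_r$ be the average of $g$ over balls of radius $r\le1$. It is convex and satisfies $g\le g_r\le g+r$. Its gradient is $\nabla g_r(x)=\frac kr\mathbb E[g(x+re)e]$ for $e$ uniform on the unit sphere. Using $\tilde g$ in place of $g$ gives a gradient estimate with norm $O(k\rho/r)$ and bias $O(\varepsilon k\rho/r)$. The average iterate $\hat x$ of $I$ steps of projected stochastic gradient descent on $B$ therefore satisfies
$$\mathbb E\,g(\hat x)-m\le r+O\Big(\frac{k\rho^2}{r}\big(I^{-1/2}+\varepsilon\big)\Big).$$
With $r=\zeta/(8\rho)$ and polynomially large $I$ and $1/\varepsilon$, the right side is at most $\zeta m/4$. By Markov's inequality, $g(\hat x)\le(1+\zeta/2)m$ with probability at least $1/2$. Repeat $\lceil\log_2(1/\beta)\rceil$ times and keep the run with the smallest $\tilde g(\hat x)$. With probability $1-\beta$ that value is at most $(1+\zeta)m$. Output $\hat x/\tilde g(\hat x)\in K$.

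(b) Start from the simplex whose vertices $v_0,\dots,v_k$ are $0$ and the standard basis vectors. Use (a), with $\zeta=1/10$, to maximize and to minimize each barycentric coordinate $\lambda_i$ over $K$. If a returned point has $|\lambda_i|>2$, replace $v_i$ by it and repeat. Each replacement at least doubles the volume, so there are $O(k\log(2k\rho))$ of them.

At the end, the range of each $\lambda_i$ on $K$ has length at most $4/0.9$, so $|\lambda_i|\le3$ on $K$. Take the centroid as the center and $\{\sum_i\mu_iv_i:\sum_i\mu_i=0,\ \|\mu\|_2\le1/(k+1)\}$ as the ellipsoid. Placed at the centroid, this ellipsoid lies in the simplex. Every point of $K$ differs from the centroid by a vector with $\|\mu\|_2\le\|\lambda\|_2\le3\sqrt{k+1}$.

(c) The body $K'=\{(x,s):x\in K,\ -3\le s\le h(x)\}$ has a $(\rho+3)$-rounding given by the center $(0,-2)$ and the unit ball. Accept $(x,s)$ if the test accepts $x$ and $-3\le s\le\tilde h(x)-\varepsilon$, where $\tilde h$ is the estimate of $h$. Accepted points lie in $K'$. If $(x,s)=(1-2\varepsilon)(x',s')+2\varepsilon(0,-2)$ with $(x',s')\in K'$, concavity gives $h(x)\ge s+2\varepsilon$, so $(x,s)$ is accepted. This is a $2\varepsilon$-test for $K'$. Apply (a) to the last coordinate with accuracy $\zeta/3$. ∎

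## B Detailed Algorithm Analysis and Missing Proofs in Section 4

### B.1 Proof of Lemma 1 (Bilinear Approximation)

Write $p=\sum_k\lambda_ka_k$ and $q=\sum_l\mu_lb_l$. Since $\sum_k|\lambda_k|\le2D$ and $\sum_l|\mu_l|\le2D$, we have $|r_z|\le1+4D^2\le5D^2$.

Split $\lambda_k=\lambda_k^+-\lambda_k^-$ into positive and negative parts, and put
$$m=\sum_k\lambda_k^+a_k=p+\sum_k\lambda_k^-a_k .$$
By subadditivity and homogeneity, both of the following quantities are nonnegative:
$$I_z=\phi_z(p,q)+\sum_k\lambda_k^-\phi_z(a_k,q)-\phi_z(m,q),\qquad I_z'=\sum_k\lambda_k^+\phi_z(a_k,q)-\phi_z(m,q).$$
Their difference is $\phi_z(p,q)-\sum_k\lambda_k\phi_z(a_k,q)$, so its absolute value is at most $I_z+I'_z$. This upper bound is linear in $\phi_z$, and summing it over $z$ gives
$$\frac1n\sum_{z\in S_t}\Big|\phi_z(p,q)-\sum_k\lambda_k\phi_z(a_k,q)\Big|\le\Phi_t(p,q)+\sum_k|\lambda_k|\Phi_t(a_k,q)-2\Phi_t(m,q)\le7DU. \tag{3}$$
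For the last step, $m$ is $\sum_k\lambda_k^+$ times a point of the convex set $\mathcal A$, so $|\Phi_t(m,q)|\le2DU$.

The same argument, applied to the subadditive functions $-\phi_z(a_k,\cdot)$, gives for each $k$
$$\frac1n\sum_{z\in S_t}\Big|\phi_z(a_k,q)-\sum_l\mu_l\phi_z(a_k,b_l)\Big|\le7DU. \tag{4}$$
Adding (3) and the inequalities (4) with weights $|\lambda_k|$ bounds $\frac1n\sum_z|r_z|$ by $7DU(1+2D)\le21D^2U$. ∎

### B.2 Proof of Lemma 2 (Properties of the Admissible Sets)

(a) The conditions defining $\mathcal A_t(\tau)$ are jointly convex in $(p,c)$, so this set is a projection of a convex set. The conditions defining $\mathcal B_t(\tau)$ are convex in $q$. Monotonicity in $\tau$ is immediate. A vector $s\bar x$ with $s\le\tau$ lies in both sets because $|\Phi_t|\le1$ on $X^2$. For $\mathcal A_t(\tau)$, use $c=x_t^*$.

(b) Let $\delta=|t-t'|/n$. Passing from $t$ to $t'$ changes $\Phi$ on $\mathcal C^2$, and the gap, by at most $\delta$. The condition on $\mathrm{gap}(c)$ loses at most $\delta$. Each of the other two inequalities loses at most $(1+P)\delta\le2P\delta$.

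(c) Drop the index $t$. Let $p\in\mathcal A(\tau)$ with witness $c$, and let $q\in\mathcal B(\tau)$. Then
$$\Phi(p,q)\le2P\tau-P\,\Phi(c,q)\le2P\tau+P^2(\tau+\mathrm{gap}(c))\le4P^2\tau .$$
For the lower bound, write $p+P\bar c=\sigma\bar x$ with $x\in X$ and $0<\sigma\le P+1$. Subadditivity gives $\sigma\,\mathrm{gap}(x)\le2P\tau$. Using subadditivity again, together with $\Phi(c,q)\le\tau$,
$$\Phi(p,q)\ge\sigma\Phi(x,q)-P\,\Phi(c,q)\ge-P(\sigma\tau+2P\tau)-P\tau\ge-5P^2\tau. \qquad∎$$

### B.3 Proof of Lemma 3 (Estimator)

Set $\eta'=\eta/(5D^2(J+1))$. For a large absolute constant $C$, let
$$N_j=\Big\lceil C D^4P^2\,\frac{2^j\alpha}{\eta'^2}\,\log\frac{QD(J+1)}\beta\Big\rceil .$$

**Number of exchanges.** Use coordinates in which the given rounding of $X$ is the unit ball at the origin. The default basis has absolute determinant $\alpha^D$. By Hadamard's inequality, every basis in $\mathcal C$ has absolute determinant at most $(R+1)^D$. An exchange at least doubles the absolute determinant. Each basis therefore undergoes at most $\nu=D\log_2((R+1)/\alpha)$ exchanges per window.

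In particular, query step 1 terminates. Afterwards every level covers the query, and level $j+1$ covers the bases of level $j$.

**Variance.** Consider a query at time $t$, and suppose that it and all earlier queries are admissible. Put $\tau_j=5\cdot2^j\alpha$. Since $\lceil\alpha n\rceil\le2\alpha n$, we have $\tau_j\ge\alpha+2\cdot2^j\lceil\alpha n\rceil/n$.

Windows are nested. Hence every basis vector at a level $i\le j$ is either a default vector or an argument of a query made in the current window of level $j$. By Lemma 2(a,b), these vectors and the current query lie in $\mathcal A_t(\tau_j)$ or $\mathcal B_t(\tau_j)$, as appropriate.

For $j<J$, apply Lemma 1 to the bases of level $j+1$, with $U=5P^2\tau_{j+1}$ from Lemma 2(c). It shows that each entry of $r_z^j$ is at most $5D^2$ in absolute value. Its second moment under a draw is at most $5D^2\cdot21D^2U=O(D^4P^2\,2^j\alpha)$. The same bounds hold for $j=J$, because then the entries are at most $1$ in absolute value and $2^J\alpha\ge1$. Lemma 1 for the bases of level $0$ gives these bounds, with $j=0$, for the quantity sampled in query step 3.

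**Accuracy.** The draws are fresh, so Bernstein's inequality applies conditionally on the past. There are at most $Q(1+(J+1)D^2)$ sampled means. With probability $1-\beta$, all those taken before the first inadmissible query have error at most $\eta'$. An update changes a table and its target by the same amount, so the error of a table stays fixed until it becomes stale.

The form $\Pi^j\phi_z-\Pi^{j+1}\phi_z$ is bilinear, and its matrix in the bases of level $j$ is $r_z^j$. Hence
$$\sum_{j=0}^J(\lambda^j)^\top r_z^j\,\mu^j=\sum_{j=0}^J\big(\Pi^j\phi_z-\Pi^{j+1}\phi_z\big)(p,q)=\Pi^0\phi_z(p,q).$$
So the answer would equal $\Phi_t(p,q)$ if all sampled means were exact. Its actual error is at most $\eta'+(J+1)\cdot4D^2\eta'\le\eta$.

**Cost.** Below, $\mathrm{poly}$ denotes a polynomial in the parameters listed in the lemma. An update costs $\mathrm{poly}$, and a query costs $\mathrm{poly}/\alpha$ apart from recomputing tables. Table $j$ is recomputed $O(\nu)\,(1+T/(2^j\alpha n))$ times, each time at cost $\mathrm{poly}\cdot2^j/\alpha$. Since $2^J\le2/\alpha$, the sum over $j$ is $\mathrm{poly}\cdot(1/\alpha^2+T/(n\alpha^2))$. ∎

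### B.4 Proof of Lemma 4 (Tracker)

Between two refreshes $\Phi$ moves by at most $\gamma\alpha/2$. Apply Lemma 6(b) to the gap, whose minimum is $0$, and to $-\Phi(c,\cdot)$, which vanishes at $c$. At every time $t$ up to and including the next refresh, $(c,E/2)$ is a $24R$-rounding of $K_t$ and $(u,G/2)$ is a $24R$-rounding of $Y_t(c)$. In particular $c\in K_t$, which is the first claim.

Now fix the time of the refresh and drop the index $t$. Write $Y=Y(c)$ and $\widetilde K=\widetilde K(c)$ for the old center $c$, and write $c^+$ for the new one. Let $M(x)=\max_{y\in Y}\Phi(x,y)$, so that $\widetilde K=\{M\le\alpha\}$. The function $M$ is convex and continuous. It satisfies $0\le M\le\mathrm{gap}$, because $y^*\in Y$ by (2).

**Three inequalities.** First, let $c^\circ$ be the center of any $24R$-rounding of $K$. Since $\Phi(\cdot,y)\le\alpha$ on $K$, Lemma 5 gives
$$\alpha-\Phi(x,y)\le\frac{\alpha-\Phi(c^\circ,y)}\gamma\qquad(x\in K,\ y\in X). \tag{5}$$

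Second,
$$\Phi(x,y)\le M(x)\cdot\max\{1,\,-\Phi(c,y)/\alpha\}\qquad(x,y\in X). \tag{6}$$
For $y\in Y$ this is the definition of $M$. Otherwise let $\theta=\alpha/(-\Phi(c,y))\in(0,1)$ and $y'=y^*+\theta(y-y^*)$. Concavity and (2) give $\Phi(\cdot,y')\ge\theta\,\Phi(\cdot,y)$. Evaluating at $c$ shows that $y'\in Y$, and evaluating at $x$ then gives (6).

Third,
$$-\frac{4\alpha}{\gamma^2}\le\Phi(x,y)\le\frac{\Phi(x,u)}\gamma+\frac{4\alpha}{\gamma^3}\qquad\big(x\in X\cap(c+24RE),\ y\in Y\big). \tag{7}$$
Indeed, $x'=c+(x-c)/(48R)$ lies in $K$. By (5) and convexity,
$$\alpha-\frac{2\alpha}\gamma\le\Phi(x',y)\le\alpha+\frac{\Phi(x,y)}{48R}.$$
This gives the lower bound in (7), since $96R\le4/\gamma$. The upper bound follows from Lemma 5 on $Y$, applied to the convex function $-\Phi(x,\cdot)\le4\alpha/\gamma^2$.

**Probing.** Let $h$ be either $-\Phi(c^\circ,y)$ or $\Phi(x,u)$. The query $(\bar c^\circ,s\bar y)$ or $(s\bar x,\bar u)$, respectively, yields $sh$ within $\eta\le\alpha$. To *probe* $h$, ask for $sh$ with $s=2^{-J},2^{-J+1},\dots,1$, and stop as soon as an estimate exceeds $2\alpha$.

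If the probe stops, then $h>\alpha$. Otherwise it returns $h$ within $\eta$, and $h\le3\alpha$. Every query of a probe satisfies
$$sh\le6\alpha. \tag{8}$$
This holds for the first query because $2^{-J}\le\alpha$, and for a later one because the previous estimate was at most $2\alpha$.

Given any $\mathrm{poly}(d)$-rounding of $Y(c^\circ)$, we can now test a point $y$ by checking that $y\in X$ and probing $-\Phi(c^\circ,y)$. By Lemma 6(a), this yields an $\varepsilon$-test for $Y(c^\circ)$ when $\eta\le\varepsilon\alpha/\mathrm{poly}(d)$.

**Step 1.** If $x\in\widetilde K$, then (6) and $\Phi(c,y)\le\alpha$ give $\Phi(c,y)+\Phi(x,y)\le2\alpha$ for all $y\in X$. By convexity,
$$\tfrac12(c+\widetilde K)\subseteq K\subseteq\widetilde K. \tag{9}$$
Thus $(c,E/2)$ is a $48R$-rounding of $\widetilde K$.

To test a point $x$, reject it if it lies outside $X\cap(c+24RE)$, or if the probe of $\Phi(x,u)$ stops. Both rejections are correct, the second because $u\in Y$. Otherwise (7) gives $|\Phi(x,\cdot)|\le7\alpha/\gamma^3$ on $Y$. After rescaling by this bound, Lemma 7(c) and the test for $Y$ estimate $M(x)$ within any prescribed error $\alpha/\mathrm{poly}(d)$. Lemma 6(a) turns this into a test for $\widetilde K$, and Lemma 7(b) returns $(\tilde c,\widetilde E)$.

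**Step 2.** By (9), $c^++\widetilde E/2\subseteq K$. Since $K$ and $c^+$ both lie in $\tilde c+R\widetilde E$, we also have $K\subseteq c^++2R\widetilde E$. So $(c^+,\widetilde E/2)$ is a $4R$-rounding of $K$. In particular, (5) holds for both $c^\circ=c$ and $c^\circ=c^+$.

**Step 3.** Let $Y^+=Y(c^+)$. By (5), $\Phi(c^+,y)\ge-2\alpha/\gamma$ for $y\in Y$. Concavity and $\Phi(c^+,c^+)=0$ then give the first inclusion below. The second follows by exchanging $c$ and $c^+$:
$$c^++\tfrac\gamma2(Y-c^+)\subseteq Y^+,\qquad c+\tfrac\gamma2(Y^+-c)\subseteq Y .$$
Put $u'=c^++\frac\gamma2(u-c^+)$ and $G'=\frac\gamma4G$. Then $u'+G'\subseteq Y^+$, and
$$Y^+-u'\subseteq\tfrac2\gamma(Y-Y)\subseteq\tfrac{48R}\gamma\,G\subseteq\tfrac8{\gamma^3}\,G'.$$
This is an explicit $\mathrm{poly}(d)$-rounding of $Y^+$. Lemma 7(b), with the test for $Y^+$, improves it to an $R$-rounding. The invariant is restored.

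**Admissibility.** The queries are those of the probes and those made by Lemma 7(c). The latter have the form $(\bar x,\bar y)$ with $y\in Y$ and $\Phi(x,u)\le3\alpha$.

Every first argument $p=s\bar x$ satisfies $sM(x)\le P\alpha$. For $x\in\{c,c^+\}$ this holds because $M(x)\le\alpha$. In the other cases, (7) and (8) give $sM(x)\le6\alpha/\gamma+4\alpha/\gamma^3\le P\alpha$. By (6) and $\Phi(c,y)\le\alpha$,
$$\Phi(p,y)\le P\max\{\alpha,-\Phi(c,y)\}\le P\big(2\alpha-\Phi(c,y)\big)\qquad(y\in X).$$
So $p\in\mathcal A(\alpha)$, with witness $c$.

Every second argument $q=s\bar y$ satisfies $s\,\Phi(c^\circ,y)\ge-6\alpha$ for some $c^\circ\in\{c,c^+\}$, by (8) or because $y\in Y$. By (5), $\Phi(x,q)\ge-7\alpha/\gamma$ for $x\in K$. For $x\notin K$, let $\theta=\alpha/\mathrm{gap}(x)$ and $x'=x^*+\theta(x-x^*)$. Convexity and (2) give $x'\in K$ and $\Phi(x',q)\le\theta\,\Phi(x,q)$. Hence $\Phi(x,q)\ge-7\,\mathrm{gap}(x)/\gamma$. Since $7/\gamma\le P$, we get $q\in\mathcal B(\alpha)$.

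**Precision and cost.** Calls to Lemma 7 are nested to depth two, and all rounding ratios are $\mathrm{poly}(d)$. So all required precisions are $1/\mathrm{poly}(d)$, and $\eta=\alpha/\mathrm{poly}(d)$ suffices. Each probe makes at most $J+1$ queries. Give each of the two calls to Lemma 7(b) failure probability $\beta/3$, and divide the remaining $\beta/3$ among the calls to Lemma 7(c). ∎

### B.5 Proof of Theorem 2 (Amortized Update Time)

First suppose that $\gamma\alpha n\ge2$. Run each refresh with failure probability $\beta/(2T)$, and run the estimator with failure probability $\beta/2$ and the $\eta$ of Lemma 4. Outside these failure events, induction over the queries shows that every query is admissible, every answer is accurate, and every refresh restores the invariant. Hence every output has gap at most $\alpha$.

There are at most $4T/(\gamma\alpha n)$ refreshes, so $Q\le\mathrm{poly}(d,\log\frac T{\alpha\beta})\cdot T/(\alpha n)$. Lemma 3 gives the stated cost.

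If $\gamma\alpha n<2$, let $k=\lceil2/(\gamma\alpha n)\rceil$. Replace each sample by $k$ copies and $n$ by $kn$. This leaves $F_t$ unchanged at the original update times and multiplies the number of updates by $k$. The term $(T+n)/(n\alpha^2)$ does not change, and $kT\le4T/(\gamma n\alpha^2)$, so the same bound holds. ∎

### B.6 Proofs of Corollaries 1 and 2

For Corollary 1, work in phases. A phase that begins with $m\ge1$ samples starts a new copy of the algorithm with $n=2m$, $\alpha=1/(4\sqrt n)$ and failure probability $\beta/(2T)$, and inserts the current samples into it. The phase ends when the size reaches $2m$ or falls below $m/2$. The next phase begins at once, or at the next insertion if the dataset is empty.

Within a phase, the gap for the mean loss is at most $\alpha n/|S_t|\le n^{-1/2}\le|S_t|^{-1/2}$. A phase with $T'$ updates costs $\mathrm{poly}(d,\log(T/\beta))\cdot(T'+m)$. Every phase except the last has $T'\ge m/2$, and the last has $m\le T$. Summing over phases proves the claim.

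For Corollary 2, take
$$\phi_z(x,y)=\frac1k\sum_{i=1}^k\big[\ell_i(x;z)-\ell_i(y_i,x_{-i};z)\big].$$
This function satisfies (1), which is all that the proof of Theorem 2 uses. Here $\max_y\Phi_t(x,y)$ is the average of the players' gains from best responses, each of which is nonnegative. Run the algorithm with accuracy $\alpha/k$ and use $k\le d$. ∎

## C Missing Proofs in Section 5

### C.1 A Common Reduction

We may assume that $n$ is even. Each instance first inserts $n/2$ random samples that depend on a uniformly random hidden string $\theta$. It then runs $L\le\lceil1/\alpha\rceil$ rounds. A round inserts $m=O(\alpha n)$ copies of a known *steering loss*, reads the output, and deletes the copies. For small $\alpha_0$ the dataset never exceeds $n$ samples, and there are $O(n)$ updates in total.

Stop the algorithm if it tries to exceed $Q$ calls, and let $\mathcal T$ consist of its random coins and the oracle's answers. For any fixed distribution $\mathbb P_\circ$,
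$$I(\theta;\mathcal T)\le\mathbb E_\theta\,\mathrm{KL}\big(\mathbb P_{\mathcal T\mid\theta}\,\|\,\mathbb P_\circ\big).$$
Suppose $\theta$ has $N$ bits, and that with probability at least $0.8$ the outputs determine a string that agrees with $\theta$ in at least $90\%$ of them. Fano's inequality then gives
$$I(\theta;\mathcal T)\ge0.8N\big(\ln2-h_2(0.1)\big)-\ln2=\Omega(N), \tag{10}$$
where $h_2$ is the binary entropy in nats. In each application, $N$ exceeds any required absolute constant.

### C.2 Proof of Theorem 3(a) and 3(c)

Let $L=\lceil1/\alpha\rceil\le n$ and $\theta\in\{0,1\}^L$. Since $d\ge C\log n$, there are unit vectors $u_1,\dots,u_L\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property by Hoeffding's inequality. On the unit ball define
$$\psi_k(x)=\max\{0,\ \langle u_k,x\rangle-7/8\}.$$
The closed caps $\{\langle u_k,x\rangle\ge7/8\}$ of the ball are disjoint, because $\|u_k+u_l\|\le\sqrt3<7/4$.

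Given $\theta$, sample $i$ carries independent marks $\sigma_{ik}\sim\mathrm{Bernoulli}(\pi_{\theta_k})$. In both constructions below, an oracle call reveals at most one mark, since the caps are disjoint. Let $\mathbb P_\circ$ be the law of $\mathcal T$ when $\theta$ is all ones. The chain rule gives $I(\theta;\mathcal T)\le Q\,\mathrm{kl}(\pi_0\|\pi_1)$, where $\mathrm{kl}$ is the divergence between Bernoulli laws. If the outputs reveal $\theta$ with probability $0.8$, then (10) yields
$$Q=\Omega\big(L/\mathrm{kl}(\pi_0\|\pi_1)\big). \tag{11}$$
In both parts take $m=\lceil128\alpha n\rceil$ and $\kappa=m/(4n)\in[32\alpha,33\alpha]$.

**Part (a).** Let $\mathcal W$ be the unit ball and $\mathcal V=[-1,1]$. Take $\pi_0=0$, $\pi_1=8\kappa$, and
$$f_i(w,v)=\sum_k\sigma_{ik}\psi_k(w).$$
Round $k$ uses the steering loss $\|w-u_k\|/4$. The objective in that round is
$$F(w)=\kappa\|w-u_k\|+\sum_l\rho_l\psi_l(w),\qquad\rho_l=\frac1n\sum_i\sigma_{il}.$$
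By a Chernoff bound, with probability at least $1-Le^{-\kappa n/2}\ge0.99$ we have $\rho_l\ge2\kappa$ whenever $\theta_l=1$.

If $\theta_k=0$, then $F(u_k)=0$, so a valid output satisfies $\|w-u_k\|\le\alpha/\kappa\le1/32$. If $\theta_k=1$, every $w$ within distance $1/32$ of $u_k$ has $F(w)\ge2\kappa\cdot\frac3{32}=\frac{3\kappa}{16}$, whereas $F(7u_k/8)=\kappa/8$. The difference is at least $2\alpha$, so no such $w$ is valid. Thus the outputs reveal $\theta$. Since $\mathrm{kl}(0\|8\kappa)=O(\alpha)$, (11) gives $Q=\Omega(1/\alpha^2)$.

**Part (c).** Let $\mathcal W=[-1,1]$ and let $\mathcal V$ be the unit ball. Take $\pi_0=\frac12-20\alpha$, $\pi_1=\frac12+20\alpha$, and
$$f_i(w,v)=w\sum_k(2\sigma_{ik}-1)\psi_k(v).$$
Round $k$ uses the steering loss $-\|v-u_k\|/4$, so that
$$F(w,v)=w\sum_l\rho_l\psi_l(v)-\kappa\|v-u_k\|,\qquad\rho_l=\frac1n\sum_i(2\sigma_{il}-1).$$
By Hoeffding's inequality, with probability at least $1-2Le^{-100\alpha^2n}\ge0.99$, every $\rho_l$ has sign $2\theta_l-1$ and magnitude in $[10\alpha,30\alpha]$.

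The first term of $F$ is then $30\alpha$-Lipschitz in $v$, and $\kappa>30\alpha$. Hence $\max_vF(w,v)=F(w,u_k)=w\rho_k/8$. Its minimum over $w$ is below $-\alpha$, so every $\alpha$-minimizer has $w\rho_k<0$ and reveals $\theta_k$. Since $\mathrm{kl}(\pi_0\|\pi_1)=O(\alpha^2)$, (11) gives $Q=\Omega(1/\alpha^3)$. ∎

### C.3 Proof of Theorem 3(b)

Let $k=\lfloor d/2\rfloor$, let $\mathcal W=\mathcal V$ be the unit ball of $\mathbb R^k$, and let $L=\min\{k,\lceil1/\alpha\rceil\}$. The hidden string is a $k\times k$ matrix $\Theta$. Its first $L$ columns have independent uniform entries $\pm1/\sqrt k$, and its other columns are zero. Let $G_1,\dots,G_{n/2}$ have independent $\mathcal N(0,1/k)$ entries, and put $\bar G=(n/2)^{-1/2}\sum_iG_i$.

A $k\times k$ matrix with independent centered entries of sub-Gaussian norm $O(k^{-1/2})$ has expected squared operator norm $O(1)$. Its operator norm is at most an absolute constant $C_0\ge1$ with probability at least $1-2e^{-k}$ (Vershynin, 2018, Theorem 4.4.5). Since $d\ge C\log n$, with probability $0.99$ the matrices $\Theta$, $\bar G$ and all $G_i$ have norm at most $C_0$.

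Let $C_1$ be a sufficiently large absolute constant, let $\kappa=C_1\alpha\le1$, and define
$$f_i(w,v)=\frac{w^\top B_iv}{4C_0},\qquad B_i=\kappa\Theta+G_i .$$
On the event above, $|f_i|\le1/2$. Put $\mu=\kappa/(8C_0)$. Round $j$ inserts $m=\lceil2C_1\mu n\rceil$ copies of $\langle e_j,v\rangle/2$. The objective in that round is
$$F(w,v)=\mu\big(w^\top Av+\Lambda\langle e_j,v\rangle\big),\qquad A=\Theta+\frac{\sqrt2}{\kappa\sqrt n}\,\bar G,\qquad\Lambda=\frac m{2\mu n}\ge C_1 .$$
Because $\alpha\ge n^{-1/2}$, we have $\|A-\Theta\|\le\sqrt2\,C_0/C_1$.

**The outputs reveal $\Theta$.** In the unit ball, $1-v_j\ge\|v-e_j\|^2/2$. Therefore
$$\begin{aligned}\frac{\mathrm{gap}(w,v)}\mu&=\|A^\top w+\Lambda e_j\|+\|Av\|-\Lambda v_j\\&\ge\langle w,Ae_j\rangle+\|Ae_j\|-\|A\|\,\|v-e_j\|+\frac\Lambda2\|v-e_j\|^2\\&\ge1+\langle w,\Theta e_j\rangle-2\|A-\Theta\|-\frac{\|A\|^2}{2\Lambda}.\end{aligned}$$
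The quantities $\alpha/\mu$, $\|A-\Theta\|$ and $\|A\|^2/\Lambda$ all tend to zero as $C_1$ grows. For large $C_1$, a valid output in round $j$ thus satisfies
$$\|w+\Theta e_j\|^2\le2\big(1+\langle w,\Theta e_j\rangle\big)\le\tfrac1{10}.$$
Each coordinate in which $-w$ and $\Theta e_j$ differ in sign contributes at least $1/k$ to the left side. So the outputs give at least $90\%$ of the $kL$ hidden signs, and (10) yields $I(\Theta;\mathcal T)=\Omega(kL)$.

**Each call reveals little.** We use the standard conditioning argument for adaptive matrix-vector queries (see Simchowitz et al., 2018). An oracle answer for sample $i$ is determined by the two products $B_iv$ and $B_i^\top w$, which we reveal one at a time.

Let $P_1$ and $P_2$ project onto the orthogonal complements of the earlier left and right query vectors for sample $i$. Conditionally on $\Theta$ and the past, the unrevealed part $P_1B_iP_2$ is Gaussian with mean $\kappa P_1\Theta P_2$ and variance $1/k$ in each remaining direction. The new information in a right product is either nothing or $P_1B_i\hat v$, for a unit vector $\hat v$ in the range of $P_2$. Its conditional divergence from the case $\Theta=0$ is
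$$\frac{k\kappa^2}2\|P_1\Theta\hat v\|^2\le\frac{k\kappa^2}2\|\Theta\|^2 .$$
Left products obey the same bound. Taking $\mathbb P_\circ$ to be the law of $\mathcal T$ under $\Theta=0$, the chain rule gives
$$I(\Theta;\mathcal T)\le Qk\kappa^2\,\mathbb E\|\Theta\|^2=O(Qk\alpha^2).$$
Comparing the two bounds on $I(\Theta;\mathcal T)$ gives $Q=\Omega(L/\alpha^2)=\Omega(\min\{d,1/\alpha\}/\alpha^2)$. ∎
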